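\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\hw}{\hat{\boldsymbol{w}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\hSig}{\hat{\mathbf{\Sigma}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assu}{Assumption}
\newtheorem{lemma}{Lemma}

\title{A Short Consistency Proof for Sparse Canonical Correlation Analysis under Elliptical Symmetric Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Qian, Liu and Feng (2025), which states that spatial-sign based sparse canonical correlation analysis has a consistent local maximizer. The proof rests on one observation: on a suitable $\ell_1$ ball, a nonnegative value of the penalized sample objective is a lower bound for both the population covariance and the population correlation of the two projections, with half of the penalty to spare. The lower bound gives the accuracy of the maximizer over the ball, and the spare half keeps that maximizer off the boundary. Under the original hypotheses we obtain all three original conclusions, with an absolute tuning constant and slightly sharper bounds. Only elementary linear algebra is used.

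{\it Keywords}: Canonical correlation analysis, High dimensional data, Local maximizer, Spatial-sign
\end{abstract}

\section{Introduction}

Canonical correlation analysis (CCA) summarizes the dependence between two random vectors by their most strongly correlated pair of linear projections \citep{Hotelling1936}. Its sample version meets two obstacles in modern applications. It overfits when the variables outnumber the observations, and it is unreliable when the data have heavy tails.

The usual answer to the first obstacle is sparsity; see \cite{Witten2009}, \cite{Chi2013} and \cite{Gao2017}. For Gaussian data, \cite{Mai2019} proved the consistency of an $\ell_1$-penalized estimator. \citet[Remark 5]{Yoon2020} pointed out that this analysis rests on an entrywise error bound for the covariance estimate, so that it extends to their rank-based estimate.

For the second obstacle, spatial signs are a natural tool under elliptical symmetry \citep{Oja2010}. \cite{Lu2025} bounded the entrywise error of the spatial-sign covariance matrix, and \cite{Qian2025} used this matrix in penalized CCA. Their main theorem takes an entrywise error bound as a hypothesis, and produces a local maximizer whose covariance, correlation and directions are nearly optimal. To our knowledge, theirs is the only proof of that theorem. The later monograph of \citet[Theorem 6.13]{Feng2026} treats global maximizers of a different, $\ell_1$-constrained program.

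In this article, we give a simpler proof. Like \cite{Qian2025}, we maximize over an $\ell_1$-bounded set and compare with a rescaled true pair. From that point their argument bounds the covariance and the correlation in turn, derives a bilinear inequality between two $\ell_1$ norms, solves a quadratic inequality for one constant, selects a second constant from an interval, and excludes the boundary by contradiction. We replace all of these steps by a single inequality, \eqref{eq:chain}, which is linear in the $\ell_1$ norm. It comes from comparing the objective with the smaller of the population covariance and the population correlation. Choosing the radius so that the penalty absorbs a squared $\ell_1$ norm is a device from nonconvex $M$-estimation \citep{Loh2015}. We also shorten the passage from correlations to angles by working with sines.

Section 2 describes the estimator, states the result and checks that it contains the original theorem. Section 3 concludes. The proof is in the Appendix.

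\section{Consistency of spatial-sign based sparse canonical correlation analysis}

Let $\bX\in\mathbb{R}^{p}$, $p=p_1+p_2$, have covariance matrix $\Sig$, with positive definite diagonal blocks $\Sig_j\in\mathbb{R}^{p_j\times p_j}$ and off-diagonal block $\Sig_{12}$. For $\bw=(\bw_1,\bw_2)\in\mathbb{R}^{p_1}\times\mathbb{R}^{p_2}$, write
\[
\norm{\bw}_1=\norm{\bw_1}_1+\norm{\bw_2}_1,\qquad
\sigma_j=(\bw_j^\top\Sig_j\bw_j)^{1/2},\qquad
R(\bw)=\frac{\bw_1^\top\Sig_{12}\bw_2}{\sigma_1\sigma_2}.
\]
A correlation or a cosine involving a zero vector is defined to be $0$. The canonical correlations $1\ge\rho_1\ge\rho_2\ge\cdots\ge0$ are the singular values of $\bT=\Sig_1^{-1/2}\Sig_{12}\Sig_2^{-1/2}$, padded with zeros. The target $\bw_*=(\bw_{1,*},\bw_{2,*})$ maximizes $R$ subject to $\sigma_1=\sigma_2=1$. Thus $R(\bw)\le R(\bw_*)=\rho_1$ for every $\bw$, and the vectors $\Sig_j^{1/2}\bw_{j,*}$ form a leading singular pair of $\bT$.

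Given independent observations $\bX_1,\ldots,\bX_n$ from an elliptical symmetric distribution, with sample spatial median $\hat{\boldsymbol{\mu}}$, the scaled spatial-sign covariance matrix is
\[
\hSig=p\hat{\mathbf{S}}=\frac{p}{n}\sum_{i=1}^nU(\bX_i-\hat{\boldsymbol{\mu}})U(\bX_i-\hat{\boldsymbol{\mu}})^\top,
\]
where $U(\bx)=\bx/\norm{\bx}_2$ and $U(\boldsymbol{0})=\boldsymbol{0}$. Partition $\hSig$ in the same way as $\Sig$. The problem analyzed by \cite{Qian2025} is
\begin{equation}\label{eq:sscca}
\underset{\bw}{\operatorname{maximize}}\ \ F(\bw)=\bw_1^\top\hSig_{12}\bw_2-\lambda\norm{\bw}_1
\quad\text{subject to}\quad \bw_j^\top\hSig_j\bw_j\le1,\quad j=1,2.
\end{equation}
A local maximizer is a feasible point that maximizes $F$ among the feasible points in some neighborhood of it.

The first hypothesis of their theorem, and of ours, is that with probability at least $1-\alpha$,
\begin{equation}\label{eq:err}
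\norm{\hSig-\Sig}_\infty\le\epsilon,
\end{equation}
where $\norm{\cdot}_\infty$ is the largest absolute entry. They normalize $\operatorname{tr}(\Sig)=p$ and take
\begin{equation}\label{eq:eps}
\epsilon=C\Bigl[\sqrt{\{\log p+\log(\alpha^{-1/2})\}/n}+p^{-1/2}\Bigr],
\end{equation}
referring to \cite{Lu2025} for its validity in elliptical models. Here $\epsilon$ may be any positive number, and \eqref{eq:err} is the only property of $\hSig$ that we use. The other hypotheses are also theirs.

\begin{assu}[Condition number]\label{ass:cond}
$\lambda_{\max}(\Sig_j)\le\kappa\,\lambda_{\min}(\Sig_j)$ for $j=1,2$.
\end{assu}

\begin{assu}[Correlation gap]\label{ass:gap}
$\rho_1-\rho_2>\gamma>0$.
\end{assu}

\begin{assu}[Sparsity]\label{ass:l1}
$\norm{\bw_{j,*}}_1\le\tau_1$ for $j=1,2$.
\end{assu}

Assumption \ref{ass:l1} controls the objective near the true pair. Assumptions \ref{ass:cond} and \ref{ass:gap} serve only to turn a bound on the correlation into a bound on the angles.

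\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:err} holds with probability at least $1-\alpha$ and that Assumption \ref{ass:l1} holds. Let $\lambda=C_1\epsilon\tau_1$ with any $C_1\ge5$, and put
\[
t=\tau_1^2\epsilon,\qquad L=\max\Bigl\{0,\ \frac{\rho_1-t}{1+t}-2C_1t\Bigr\}.
\]
Then, with probability at least $1-\alpha$, problem \eqref{eq:sscca} has a local maximizer $\hw$ such that
\begin{equation}\label{eq:value}
\hw_1^\top\Sig_{12}\hw_2\ge L\qquad\text{and}\qquad R(\hw)\ge L.
\end{equation}
If Assumptions \ref{ass:cond} and \ref{ass:gap} also hold, the same $\hw$ satisfies
\begin{equation}\label{eq:angle}
\min_{j\in\{1,2\}}\cos^2\angle(\hw_j,\bw_{j,*})\ge1-\frac{2\kappa}{\gamma}(\rho_1-L).
\end{equation}
\end{theorem}

Since $\rho_1\le1$, the definition of $L$ gives
\begin{equation}\label{eq:deficit}
0\le\rho_1-L\le\frac{(1+\rho_1)t}{1+t}+2C_1t\le2(1+C_1)t.
\end{equation}
For $C_1=5$, the squared cosines are therefore at least $1-24\kappa\tau_1^2\epsilon/\gamma$. With $\epsilon$ as in \eqref{eq:eps} and $\alpha,\kappa,\gamma$ fixed, they tend to one when $\tau_1^2\{\sqrt{(\log p)/n}+p^{-1/2}\}\to0$.

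The original bounds contain $(1-t)^{-1/2}$, so they presuppose $t<1$, and they involve a second constant $C_2$. They follow by weakening \eqref{eq:value} and \eqref{eq:angle}.

\begin{corollary}[Theorem 1 of \citealp{Qian2025}]\label{cor:orig}
In Theorem \ref{thm:main}, let $t<1$, take any $C_2\ge0$, and put $b=(1-t)^{-1}+2C_1(1-t)^{-1/2}+C_2$ and $A=\rho_1/(1+t)-bt$. Then
\[
\hw_1^\top\Sig_{12}\hw_2\ge A,\qquad R(\hw)\ge\frac{A}{1+C_2t},
\]
and, under Assumptions \ref{ass:cond} and \ref{ass:gap},
\[
\min_{j\in\{1,2\}}\cos^2\angle(\hw_j,\bw_{j,*})\ge1-\frac{4\kappa}{\gamma}
\Bigl\{\frac{(1+C_2)t+C_2t^2}{(1+t)(1+C_2t)}\rho_1+\frac{bt}{1+C_2t}\Bigr\}.
\]
\end{corollary}

Indeed, $b\ge(1+t)^{-1}+2C_1$ gives $A\le L$, and then $L\ge0$ gives $A/(1+C_2t)\le L$. The expression in braces equals $\rho_1-A/(1+C_2t)$, which is at least $\rho_1-L\ge0$.

The original proof takes $C_1\ge4+\sqrt{20}$ and $C_2\ge1$, subject to further restrictions depending on $t$ and $\rho_1$. Corollary \ref{cor:orig} thus covers every choice allowed there. Our argument also avoids two steps of that proof which need adjustment. It uses $\hw_1^\top\Sig_{12}\hw_2\le\rho_1$, although $\hw$ is constrained through $\hSig$ and not through $\Sig$. Its final substitution of $\norm{\hw_j}_1\le C_2\tau_1$ yields $C_2^2$ where the statement has $C_2$. The corollary shows that the statement is nevertheless correct as printed.

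Two features of the statement deserve comment. First, the convention about zero vectors matters only when $L=0$, because otherwise \eqref{eq:value} forces $\hw_1$ and $\hw_2$ to be nonzero. The original statement needs such a convention too: if $\epsilon\ge\norm{\Sig_{12}}_\infty$, then \eqref{eq:err} permits $\hSig_{12}=\mathbf{0}$, in which case the origin is the only local maximizer.

Second, hypothesis \eqref{eq:err} alone cannot give the result for global maximizers. Take $p_1=p_2=k+1$, $\be=(1,0,\ldots,0)^\top$, $\bv=k^{-1/2}(0,1,\ldots,1)^\top$ and
\[
\Sig_j=\hSig_j=\mathbf{I},\qquad \Sig_{12}=\tfrac12\be\be^\top,\qquad \hSig_{12}=\tfrac12\be\be^\top+\bv\bv^\top,
\]
so that $\tau_1=1$ and $\epsilon=1/k$ are admissible. For feasible $\bw$, the Cauchy--Schwarz inequality gives $|\be^\top\bw_1||\be^\top\bw_2|+|\bv^\top\bw_1||\bv^\top\bw_2|\le1$, and hence $F(\bw)\le1-|\bw_1^\top\Sig_{12}\bw_2|$. Since $F(\bv,\bv)=1-2C_1/\sqrt{k}$, every global maximizer has $|\bw_1^\top\Sig_{12}\bw_2|\le2C_1/\sqrt{k}$. As $k\to\infty$ with $C_1$ fixed, this tends to $0$, whereas $L\to1/2$.

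\section{Conclusion}

This paper derives the existence and the accuracy of a local maximizer for spatial-sign based sparse CCA from one inequality. The argument needs no auxiliary constant, and $\lambda=5\epsilon\tau_1$ always suffices. Because it is deterministic, it applies unchanged to any covariance estimate with an entrywise error bound, including sample and rank-based estimates. Like the original theorem, it does not show that a particular algorithm reaches this local maximizer, which remains a question for further work.

\section{Appendix}

The following lemma improves by a factor of two the angle bound proved in Lemma 2 of \cite{Qian2025}, which they trace to \cite{Mai2019}. Its first step is the classical Rayleigh quotient estimate for an eigenvector \citep[see][]{Parlett1998}.

\begin{lemma}\label{lem:angle}
Under Assumptions \ref{ass:cond} and \ref{ass:gap}, if $R=R(\bw)\ge0$, then
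\[
\sin^2\angle(\bw_j,\bw_{j,*})\le\frac{2\kappa}{\gamma}(\rho_1-R),\qquad j=1,2.
\]
\end{lemma}

\begin{proof}
If $R=0$, the right side exceeds $1$, as $\kappa\ge1$ and $\rho_1>\gamma$. Otherwise rescale so that $\sigma_1=\sigma_2=1$, and by symmetry take $j=1$. Decompose the unit vector $\bx=\Sig_1^{1/2}\bw_1$ orthogonally as $\bx=c\,\Sig_1^{1/2}\bw_{1,*}+\bz$. Since $\Sig_1^{1/2}\bw_{1,*}$ is a leading unit eigenvector of $\bT\bT^\top$,
\[
R^2=(\bx^\top\bT\,\Sig_2^{1/2}\bw_2)^2\le\bx^\top\bT\bT^\top\bx\le\rho_1^2-(\rho_1^2-\rho_2^2)\norm{\bz}_2^2 .
\]
The sine is the distance from $\bw_1$ to the line spanned by $\bw_{1,*}$, divided by $\norm{\bw_1}_2$. Hence
\[
\sin^2\angle(\bw_1,\bw_{1,*})\le\frac{\norm{\bw_1-c\,\bw_{1,*}}_2^2}{\norm{\bw_1}_2^2}
=\frac{\bz^\top\Sig_1^{-1}\bz}{\bx^\top\Sig_1^{-1}\bx}\le\kappa\norm{\bz}_2^2
\le\kappa\,\frac{\rho_1+R}{\rho_1+\rho_2}\cdot\frac{\rho_1-R}{\rho_1-\rho_2}\le\frac{2\kappa}{\gamma}(\rho_1-R).\qedhere
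\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event \eqref{eq:err}. There, replacing a block of $\Sig$ by the same block of $\hSig$ changes its bilinear form at $(\bx,\bz)$ by at most $\epsilon\norm{\bx}_1\norm{\bz}_1$. Define
\[
g(\bw)=\frac{\bw_1^\top\Sig_{12}\bw_2}{D},\qquad D=\max\{1,\sigma_1\sigma_2\}.
\]
Then $g(\bw)\le\rho_1\le1$, and when $g(\bw)\ge0$ it is the smaller of $\bw_1^\top\Sig_{12}\bw_2$ and $R(\bw)$.

If $\bw$ is feasible, then $\sigma_j^2\le1+\epsilon\norm{\bw_j}_1^2$. As $2\sigma_1\sigma_2\le\sigma_1^2+\sigma_2^2$, it follows that $0\le D-1\le\frac{\epsilon}{2}(\norm{\bw_1}_1^2+\norm{\bw_2}_1^2)$. Also $g(\bw)D\le g(\bw)+(D-1)$, because $g(\bw)\le1$. Therefore
\begin{equation}\label{eq:key}
\bw_1^\top\hSig_{12}\bw_2\le g(\bw)D+\epsilon\norm{\bw_1}_1\norm{\bw_2}_1\le g(\bw)+\frac{\epsilon}{2}\norm{\bw}_1^2 .
\end{equation}

Let $\hw$ maximize $F$ over the compact set $K$ of feasible points with $\norm{\bw}_1\le C_1\tau_1=\lambda/\epsilon$. By Assumption \ref{ass:l1},
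\[
\bw_{j,*}^\top\hSig_j\bw_{j,*}\le1+t,\qquad \bw_{1,*}^\top\hSig_{12}\bw_{2,*}\ge\rho_1-t,\qquad \norm{\bw_*}_1\le2\tau_1 .
\]
So $K$ contains $\bw_*/\sqrt{1+t}$, where $F\ge(\rho_1-t)/(1+t)-2C_1t$. It also contains the origin, where $F=0$. Together with \eqref{eq:key} and $\epsilon\norm{\hw}_1\le\lambda$, this gives
\begin{equation}\label{eq:chain}
L\le F(\hw)\le g(\hw)-\frac{\lambda}{2}\norm{\hw}_1 .
\end{equation}

Dropping the last term gives $g(\hw)\ge L\ge0$, which proves \eqref{eq:value}, and Lemma \ref{lem:angle} then proves \eqref{eq:angle}. Keeping that term, and using $g(\hw)\le\rho_1$ and \eqref{eq:deficit}, gives
\[
\norm{\hw}_1\le\frac{2(\rho_1-L)}{\lambda}\le\Bigl(4+\frac{4}{C_1}\Bigr)\tau_1<5\tau_1\le C_1\tau_1 .
\]
Hence $K$ contains all feasible points near $\hw$, and $\hw$ is a local maximizer of \eqref{eq:sscca}.
\end{proof}

\end{document}
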